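# Estimating the Frequency Response of Positive Graph Filters: The Optimal Order of Robustness to Eigenbasis Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately blind deconvolution can estimate a graph filter's frequency response when the graph eigenbasis is known only up to an error $\varepsilon$ in spectral norm. The available guarantee, due to Ye and Mateos, is of first order in the perturbation. We consider Bernoulli-Gaussian inputs and inverse responses that lie entrywise within a fixed distance $\alpha\le 1/2$ of one. For small $\varepsilon$, a large number $N$ of nodes and $P=N^\gamma$ signals, $0<\gamma<1$, the minimax relative error has order
$$\varepsilon^{\,2+\lfloor \log_2 \frac{1}{1-\gamma}\rfloor},$$
provided $\gamma$ is not a jump point of this exponent. Successive powers of $\varepsilon$ are thus gained at $P=N^{1/2},N^{3/4},N^{7/8},\dots$. The lower bound holds around every nominal eigenbasis, even if the inputs are disclosed. A polynomial-time blind algorithm attains it without any eigengap assumption.

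## I. Introduction

Let $S=V\Lambda V^\top$ be the shift operator of an undirected graph on $N$ nodes. In blind deconvolution on graphs one observes $P$ signals $Y=HX$, where the filter $H$ is a polynomial in $S$, the input $X$ is sparse, and neither is known [2]. An invertible filter can be written as $H^{-1}=V\operatorname{diag}(\tilde g)V^\top$. Given $V$, the inverse frequency response $\tilde g$ can then be sought by linear programming [3], [4].

Ye and Mateos [1] analyze this program when it is supplied with a perturbed basis $V_p$. Their bound on the error in $\tilde g$ is of first order in $V-V_p$. Here we ask for the highest order that any method can achieve with a given number of signals.

**Related work.** Guarantees for an exactly known basis appear in [4], and an algorithm for edge perturbations in [5]. The graph periodogram [6] averages to a Rayleigh quotient, so its bias under basis errors is classically of second order. The closest statistical results concern the *unordered* spectrum of a matrix, without information on its eigenvectors. Its $k$th moment can be estimated from about $N^{1-2/k}$ samples and no fewer [7], [8]; see [9] for recent lower bounds with matrix-vector queries. Those bounds do not apply once every eigenvector is approximately known. Indeed, the unordered spectrum is known exactly in our hard instances.

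Minimax estimation in a ball around a pilot estimate of a nuisance parameter was formalized in [10], where second-order bias proves unavoidable for the functionals considered. Higher-order bias correction is developed in [11].

**Contributions.** For Bernoulli-Gaussian inputs and the positive, well-conditioned filters specified in Section II, we find the sample complexity of every order of robustness. For each integer $t\ge1$ and fixed small $\varepsilon$, an error of order $\varepsilon^{t+2}$ requires $\Theta(N^{1-2^{-t}})$ signals. Section III gives the lower bound, which is the main result. Section IV gives a matching algorithm, and Section V discusses limitations. Proofs are in the Supplementary Material.

## II. Preliminaries and Problem Statement

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $v(j)$ for the exponent of $2$ in the positive integer $j$. Unless stated otherwise, the constants $c,C,\varepsilon_0,N_0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on the integer $t$ and on the sparsity parameter $\theta$.

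**Definition 1 (Bernoulli-Gaussian model [1]).** Fix $\theta\in(0,1)$. The entries of $X\in\mathbb R^{N\times P}$ are independent. Each is zero with probability $1-\theta$, and is otherwise $\mathrm{Normal}(0,1/\theta)$.

**Convex relaxation with a perturbed basis.** The estimator studied in [1] minimizes $\|V_p\operatorname{diag}(\tilde g)V_p^\top Y\|_{1,1}$ subject to $\mathbf 1^\top\tilde g=N$. Assuming that the true response lies in a Euclidean ball around $\mathbf 1$, [1, Theorem 2] bounds its error by a ratio whose numerator is of first order in $V-V_p$. Our proofs do not use that theorem.

**Problem statement.** Fix an orthogonal matrix $V_p$, a tolerance $\varepsilon>0$ and $\alpha\in(0,1/2]$. Let $\mathcal U$ be the set of pairs $(V,\tilde g)$ with $V$ orthogonal and
$$\|V-V_p\|\le\varepsilon,\qquad \mathbf 1^\top\tilde g=N,\qquad \|\tilde g-\mathbf 1\|_\infty\le\alpha .$$
We observe $Y=V\operatorname{diag}(\tilde g)^{-1}V^\top X$, with $X$ as in Definition 1, and study
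$$\mathcal R=\inf_{\hat g}\ \sup_{(V,\tilde g)\in\mathcal U}\ \frac{\mathbb E\,\|\hat g-\tilde g\|}{\sqrt N}. \tag{1}$$
Estimators may use $Y,V_p,\varepsilon,\alpha$ and $\theta$. Up to a constant factor, the loss is the relative error $\mathrm{RE}_g$ of [1]. As in that paper, the perturbation acts on the eigenbasis and need not preserve an edge pattern.

**Remark 1 (Why the spectral norm).** Exchanging two columns of $V$ together with the corresponding entries of $\tilde g$ leaves $H$ unchanged, and moves $V$ by $2$ in Frobenius norm. A Frobenius budget $\varepsilon\sqrt N\ge2$ allows $\lfloor\varepsilon^2N/4\rfloor$ such exchanges. This relabeling alone forces an error of order $\alpha\varepsilon$ for every $P$. A small spectral-norm budget excludes it, while still allowing every eigenvector to move.

## III. Limits of Stable Recovery Under Graph Perturbations

**Theorem 1 (Lower bound).** *Fix an integer $t\ge0$. Let $N\ge N_0$, $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/2$, and let $V_p$ be any orthogonal matrix. Suppose that*
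$$P\le c\,N^{1-2^{-t-1}}\quad(t\ge1),\qquad P\le c\sqrt{N/\log(1/\varepsilon)}\quad(t=0). \tag{2}$$
*Then $\mathcal R\ge c\,\alpha\,\varepsilon^{t+2}$. The same bound holds for estimators that are also given $X$.*

*Proof.* See the Supplementary Material.

The theorem covers the convex program and the eigenbasis-denoising algorithm of [1], and any other use of input sparsity. It also applies within Euclidean balls of the kind assumed in [1]. Taking $\alpha=a/\sqrt N\le1/2$ shows that the worst-case error $\mathbb E\|\hat g-\tilde g\|$ over $\|\tilde g-\mathbf 1\|\le a$ is at least $c\,a\,\varepsilon^{t+2}$.

The hard instance is a chain with $2^t$ weak links. Its frequency response takes values in a Cantor-like set, and the resulting resonances let a change at the far end move an eigenvalue at the near end by order $\varepsilon^{t+2}$. We arrange for all intermediate eigenvalues to stay exactly fixed, so that $V_p$ does not reveal the change. We then take order $N$ copies of the chain, alter half of them, and mix the copies by a random rotation at each link.

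The Cantor-like values are inspired by the limit-periodic operators of [12], and we build the chain with the bidiagonal coordinates of [13]. Hiding bits along randomly matched chains parallels the discrete construction of [14].

## IV. Order-Optimal Algorithm

As observed in [1, Remark 1], the covariance of the outputs $y_j$ has eigenbasis $V$. Put $U=V_p^\top V$, $z_j=V_p^\top y_j$ and $\lambda_i=(\tilde g_i^{-2}-1)/(6\alpha)\in[-1,1]$. Then
$$K:=\frac{\mathbb E\,z_jz_j^\top-I}{6\alpha}=U\operatorname{diag}(\lambda)U^\top,\qquad\|U-I\|\le\varepsilon. \tag{3}$$
Replacing the expectation by an average over a batch of signals gives an unbiased estimate $\hat K$. It is inaccurate in spectral norm when $P\ll N$. Nevertheless, products of independent copies estimate diagonal entries of low-degree matrix polynomials in $K$, an idea used for traces in [7], [8].

**Multiscale correction.** Ordinary perturbation series for $\lambda_i$ divide by eigenvalue gaps, which may be arbitrarily small. We instead treat one scale of gaps at a time, by a recursion resembling the Newton-Schulz iteration and the multigrid W-cycle. Given a pilot estimate $\hat\lambda$, let $F_{i,l}$ be diagonal with
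$$[F_{i,l}]_{jj}=\begin{cases}(\hat\lambda_j-\hat\lambda_i)^{-1},&|\hat\lambda_j-\hat\lambda_i|>\varepsilon^l,\\0,&\text{otherwise.}\end{cases}$$
From independent estimates $\hat K_0,\dots,\hat K_{2^k-1}$, compute
$$\lambda_i^+=\hat\lambda_i+e_i^\top(\hat K_0-\hat\lambda_iI)\prod_{j=1}^{2^k-1}\Big[I-F_{i,1+v(j)}(\hat K_j-\hat\lambda_iI)\Big]e_i, \tag{4}$$
with the factors ordered from left to right. For $k=0$ this is the rescaled graph periodogram.

**Algorithm 1 (Multiscale frequency-response estimation).**

1. Initialize $\hat\lambda=0$.
2. For $k=0,\dots,t$:
   - Evaluate (4) for all $i$, using fresh batches of size $p_k=\lceil2\theta^{-1}\alpha^{-2}\varepsilon^{-4}N^{1-2^{-k}}\rceil$.
   - If $k<t$, do this $\lceil16\log N\rceil$ times independently and take entrywise medians.
   - Clip the result to $[-1,1]^N$ and store it as $\hat\lambda$.
3. Return $\hat g_i=\max\{1+6\alpha\hat\lambda_i,\,4/9\}^{-1/2}$.

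Evaluating (4) by matrix-vector products costs $O(N^2P)$ operations in total.

**Theorem 2 (Upper bound).** *Fix an integer $t\ge0$. Let $0<\varepsilon\le\varepsilon_0$, $0<\alpha\le1/2$, $N\ge\varepsilon^{-2^{t+2}}$ and*
$$P\ge C\alpha^{-2}\varepsilon^{-4}N^{1-2^{-t}}.$$
*For every orthogonal $V_p$ and every $(V,\tilde g)\in\mathcal U$, Algorithm 1 satisfies $\mathbb E\|\hat g-\tilde g\|/\sqrt N\le C\alpha\varepsilon^{t+2}$.*

*Proof.* See the Supplementary Material.

The two theorems together identify the optimal order.

**Corollary 1.** *Fix an integer $t\ge0$, $\alpha\in(0,1/2]$, $0<\varepsilon\le\varepsilon_0$ and $1-2^{-t}<\gamma<1-2^{-t-1}$. If $P=\lfloor N^\gamma\rfloor$ and $N$ is sufficiently large, then for every orthogonal $V_p$,*
$$c\,\alpha\,\varepsilon^{t+2}\le\mathcal R\le C\alpha\,\varepsilon^{t+2}.$$
*This holds whether or not the estimator is given $X$.*

In this setting the periodogram has the optimal order for $\gamma<1/2$. No $\gamma<1$ makes the error vanish as $N\to\infty$ at fixed $\varepsilon$.

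## V. Concluding Remarks

For the filter class $\mathcal U$, first-order robustness can be improved to any fixed order with sublinearly many signals. Each further power of $\varepsilon$ requires halving the gap $1-\gamma$.

The results concern the frequency response, and make no claim about source recovery. The lower bound holds for every $\alpha\le1/2$, but the sample requirement of Theorem 2 grows as $\alpha^{-2}$, so we claim matching thresholds only for fixed $\alpha$ and $\varepsilon$. Upper bounds for sign-changing responses, and the dependence of the constants on $t$, remain open.

## Supplementary Material

Auxiliary notation is local to each of the two proofs.

### Proof of Theorem 1

We use the following published facts.

**(F1)** [15] If $z$ has independent, centered, unit-variance entries of bounded subgaussian norm, then
$$\mathbb P(|z^\top Mz-\operatorname{tr}M|>s)\le2\exp\big(-c\min\{s^2/\|M\|_F^2,\ s/\|M\|\}\big).$$

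**(F2)** Let $G$ be an $r\times p$ standard Gaussian matrix, $p\le r$. Its singular values lie within $\sqrt p+s$ of $\sqrt r$ with probability at least $1-2e^{-s^2/2}$ [15]. As $p\to\infty$ and $p/r\to0$, the spectral distribution of $(G^\top G-rI)/\sqrt{rp}$ converges to the semicircle law on $[-2,2]$ [16].

**(F3)** Let $n=2r$. The $L^2$ space on rank-$r$ orthogonal projectors in $\mathbb R^n$ is the multiplicity-free sum of the irreducible representations $\pi_\lambda$ of $\mathrm O(n)$ indexed by partitions $\lambda$ with at most $r$ parts, all even [17]. For $q<r$, the space of $\mathrm O(n-q)$-fixed vectors in $\pi_\lambda$ has dimension $m_\lambda\le s_\lambda(1^q)$, where $s_\lambda$ is the Schur polynomial [18]. In particular, $m_\lambda=0$ if $\lambda$ has more than $q$ parts.

**(F4)** [19, Ch. I] The number $s_\lambda(1^q)$ counts semistandard tableaux of shape $\lambda$ with entries at most $q$. For $\lambda$ with at most $q\le r$ parts and $0\le x<1$,
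$$\frac{s_\lambda(1^q)}{s_\lambda(1^r)}=\prod_{(i,j)\in\lambda}\frac{q+j-i}{r+j-i},\qquad\sum_{\lambda\text{ even}}s_\lambda(1^q)x^{|\lambda|}=(1-x^2)^{-q(q+1)/2}.$$

Throughout, $L=2^t$ and $\eta=\varepsilon/C_1$, where $C_1$ is a sufficiently large constant.

**Step 1: two chains.** Let $n_0=4L+3$. Name the coordinate vectors of $\mathbb R^{n_0}$ as $a_0,b_0,\dots,a_L,b_L$, followed by $2L+1$ auxiliary ones. The *terminal block* consists of $a_L$, $b_L$ and the auxiliary coordinates.

**Lemma 1.** *For small $\eta$ there are symmetric matrices $T_s=\Psi_sD_s\Psi_s^\top$, $s\in\{0,1\}$, with $\Psi_s$ orthogonal, $D_s$ diagonal and $\|T_s\|\le2$, such that:*

1. *Outside the terminal principal block, $T_0$ and $T_1$ agree. Their only nonzero entries there join $a_k$ to $b_k$, or $b_{k-1}$ to $a_k$.*
2. *The first $2L$ diagonal entries of $D_1-D_0$ are $\omega,0,\dots,0$, where $\omega\asymp\eta^{t+2}$.*
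3. *$\|\Psi_s-W_s\|=O(\eta)$, where $W_s$ is block diagonal, with $L$ blocks $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ followed by an orthogonal terminal block.*

*Proof.* For $0\le j\le L$ with binary expansion $j=\sum_lj_l2^l$, put $\xi_j=\sum_lj_l\eta^l$. Then
$$|\xi_j-\xi_i|=\eta^{v(j-i)}(1+O(\eta)),\qquad i<j. \tag{5}$$
Define a unit lower triangular matrix, indexed by $0,\dots,L$, by
$$M_{jk}=\prod_{i=k}^{j-1}\frac{\eta}{\xi_j-\xi_i},\qquad j\ge k.$$
With $d=j-k$, (5) gives $|M_{jk}|=\eta^{d-v(d!)}(1+O(\eta))$. By Legendre's formula, $d-v(d!)$ is the number of ones in the binary expansion of $d$. Hence $M=I+O(\eta)$ and $|M_{L0}|=\eta+O(\eta^2)$.

Direct substitution shows that $\operatorname{diag}(\xi)M=M(\operatorname{diag}(\xi)+\eta E)$, where $E$ is the lower shift matrix. Let $M=Q_0R_0$ be the QR factorization with positive diagonal, so that $Q_0=I+O(\eta)$. The matrix
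$$J=Q_0^\top\operatorname{diag}(\xi)Q_0=R_0(\operatorname{diag}(\xi)+\eta E)R_0^{-1}$$
is symmetric and upper Hessenberg, hence tridiagonal. Its eigenvectors are $u_j=Q_0^\top e_j=e_j+O(\eta)$. The first column of $Q_0$ is that of $M$, normalized, and orthogonality gives $Q_0+Q_0^\top=2I+O(\eta^2)$. Therefore $|e_L^\top u_0|=\eta+O(\eta^2)$.

Take the Cholesky factorization $I+J=B^\top B$. The factor $B$ is upper bidiagonal and equals $\operatorname{diag}(\sqrt{1+\xi_j})+O(\eta)$. On the coordinates $(a_0,\dots,a_L;b_0,\dots,b_L)$, set
$$T=\begin{pmatrix}0&B^\top\\B&0\end{pmatrix}.$$
Its eigenvalues are $\pm\sqrt{1+\xi_k}$, with eigenvectors
$$2^{-1/2}\big(u_k,\ \pm Bu_k/\sqrt{1+\xi_k}\big)=2^{-1/2}(a_k\pm b_k)+O(\eta).$$
List these eigenpairs as $(\mu_j,\phi_j)$, $0\le j\le2L+1$, by increasing $k$ with the plus sign first. The eigenvalues are separated by at least $\beta=\eta^t/4$. Moreover, $a_L^\top\phi_j=O(\eta)$ for $j<2L$, and $w:=(a_L^\top\phi_0)^2\asymp\eta^2$.

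We now move $\mu_0$ while keeping the other $\mu_j$ fixed. Let $\kappa=c_0\beta$ for a small constant $c_0$, put $\nu_j=\mu_j+\kappa$ for $j\ge1$, and expand
$$f(z):=\kappa\prod_{j\ge1}\frac{z-\mu_j}{z-\nu_j}=\kappa+\sum_{j\ge1}\frac{\rho_j^2}{z-\nu_j}.$$
The residues equal $\kappa^2\prod_{i\ge1,\,i\ne j}(1+\kappa/(\mu_j-\mu_i))\in[\kappa^2/2,2\kappa^2]$, so the $\rho_j$ are real. Define
$$T_0=\begin{pmatrix}T&0\\0&\operatorname{diag}(\nu)\end{pmatrix},\qquad T_1=\begin{pmatrix}T+\kappa a_La_L^\top&a_L\rho^\top\\\rho a_L^\top&\operatorname{diag}(\nu)\end{pmatrix}.$$
Property 1 and the norm bound are immediate. For $z\notin\{\nu_j\}$ and $\phi\neq0$, the vector $\big(\phi,\ (a_L^\top\phi)(zI-\operatorname{diag}\nu)^{-1}\rho\big)$ is a $z$-eigenvector of $T_1$ whenever
$$(zI-T)\phi=f(z)(a_L^\top\phi)\,a_L. \tag{6}$$
Its auxiliary part has norm $O(|a_L^\top\phi|)$ if $\min_j|z-\nu_j|\ge\kappa$, which holds for every $z$ used below.

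For $j\ge1$, the pair $(\mu_j,\phi_j)$ solves (6), because $f(\mu_j)=0$. Next, let $z\in(\mu_0,\mu_0+\beta/2]$. A nonzero multiple of $(zI-T)^{-1}a_L$ solves (6) if
$$z-\mu_0=\frac{w\,f(z)}{1-f(z)\sum_{j\ge1}(a_L^\top\phi_j)^2/(z-\mu_j)}.$$
For small $c_0$, the right side is continuous on the closed interval and takes values in $[w\kappa/2,2w\kappa]$. Hence there is a solution $z=\mu_0+\omega$ with $\omega\asymp w\kappa\asymp\eta^{t+2}$. The corresponding vector is
$$\phi=\frac{\omega}{a_L^\top\phi_0}(zI-T)^{-1}a_L=\phi_0+O\Big(\frac{\omega}{\eta\beta}\Big)=\phi_0+O(\eta).$$

After normalization, these vectors give the first $2L$ columns of $\Psi_1$. Those of $\Psi_0$ are $(\phi_j,0)$. This proves property 2. By orthogonality, the remaining columns of each $\Psi_s$ have $O(\eta)$ components outside the terminal block. Their terminal part is therefore within $O(\eta)$ of an orthogonal matrix, which proves property 3. ∎

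**Step 2: a random instance.** Let $r=\lfloor N/(2n_0)\rfloor$, $n=2r$ and $\tau=\operatorname{diag}(I_r,0_r)$. Put
$$\bar T=T_1\otimes\tau+T_0\otimes(I_n-\tau),$$
and define $\bar\Psi,\bar D,\bar W$ in the same way. Draw the following objects, independently of $X$ and independently across the three items:

- A uniform vector $\sigma\in\{0,1\}^n$ with $r$ ones, and then a uniform $\Theta\in\mathrm O(n)$ subject to $\Theta\tau\Theta^\top=\Sigma:=\operatorname{diag}(\sigma)$.
- Independent Haar matrices $\Gamma_1,\dots,\Gamma_{L-1}\in\mathrm O(n)$.
- The value $R=R_u$, at time $u=\eta^2/n$, of Brownian motion on $\mathrm{SO}(n)$ started at $I$. Its generator is the Casimir operator $\sum_{i<j}E_{ij}^2$, where $E_{ij}$ is the invariant vector field of $e_ie_j^\top-e_je_i^\top$.

Set $\Gamma_0=R\Theta$, $\Gamma_L=I$ and
$$\Gamma=\operatorname{diag}(I_2\otimes\Gamma_0,\dots,I_2\otimes\Gamma_{L-1},I),\qquad A=\Gamma\bar T\Gamma^\top .$$
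Let $\Gamma'$ be $\Gamma$ with $\Theta$ in place of $\Gamma_0$. By Lemma 1, $D_\sigma=\Gamma'\bar D\Gamma'^\top$ is diagonal. Its first $n$ entries are $\mu_0+\omega\sigma_i$, and its other entries are deterministic. The matrix $\Gamma\bar\Psi\Gamma'^\top$ is an eigenbasis of $A$ with eigenvalues $D_\sigma$.

Pad to dimension $N$, and let $Q=V_p(\bar W\oplus I)^\top$, a deterministic orthogonal matrix. Define
$$V=Q(\Gamma\bar\Psi\Gamma'^\top\oplus I),\qquad H=h_*\,Q\Big(I+\frac\alpha8(A\oplus0)\Big)Q^\top ,$$
where the scalar $h_*$ makes the inverse eigenvalues $\tilde g$ sum to $N$. It is deterministic, because $\sigma$ always has $r$ ones. Any ratio of two entries of $\tilde g$ is at most $(1+\alpha/4)/(1-\alpha/4)\le1+\alpha$, so $\|\tilde g-\mathbf 1\|_\infty\le\alpha$. For $i\le n$, the bit $\sigma_i$ selects one of two deterministic values of $\tilde g_i$, and these differ by at least $c\alpha\eta^{t+2}$.

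Since $\Gamma'$ commutes with $\bar W$, we have $\|V-V_p\|\le\|R-I\|+O(\eta)$. To bound $\|R-I\|$, fix a unit vector $x$. The process $R_sx$ is generated by the spherical Laplacian $\Delta$, and the function $\zeta(y)=1-x^\top y$ satisfies $\Delta\zeta\le n$ and $|\nabla\zeta|^2\le2\zeta$. Thus
$$(u+s)^{-n/2}\exp\big(\zeta(R_sx)/(2(u+s))\big)$$
is a supermartingale. Taking $s=u$ gives $\mathbb P(\|Rx-x\|>5\eta)\le2^{n/2}e^{-25n/8}$. A $1/2$-net of size at most $5^n$ yields $\mathbb P(\|R-I\|>10\eta)\le e^{-n}$. For large $C_1$, therefore,
$$\mathbb P\big((V,\tilde g)\in\mathcal U\big)\ge1-e^{-n}. \tag{7}$$

**Step 3: the likelihood ratio.** The only random $n\times n$ blocks of $A$ are those at $(b_{k-1},a_k)$ and their transposes. They are known multiples of $O_k=\Gamma_{k-1}\Gamma_k^\top$, $1\le k\le L$. Let $\mathcal A_k,\mathcal B_k\subset\mathbb R^n$ be the column spaces of the blocks of $Q^\top X$ indexed by $a_k,b_k$. Given $X$, the observation $Y$ is a function of
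$$\mathcal D=\big(O_k|_{\mathcal A_k},\ O_k^\top|_{\mathcal B_{k-1}}\big)_{k=1}^L .$$

Let $\mathbb P_0$ be the reference law under which the $O_k$ are independent Haar matrices, independent of $(\sigma,X)$. Write $O=O_1\cdots O_L$, and let $\mathsf k(\Sigma,\cdot)$ be the density of $R\Sigma R^\top$ with respect to the uniform law on rank-$r$ projectors.

In our instance $O=\Gamma_0$, whose law is invariant under right multiplication by the stabilizer of $\tau$. Also, the map $(\Gamma_0,\dots,\Gamma_{L-1})\mapsto(O_1,\dots,O_L)$ preserves product Haar measure. Given $\sigma$, the $O_k$ thus have joint density $\mathsf k(\Sigma,O\tau O^\top)$ relative to $\mathbb P_0$. For fixed $(\sigma,X)$, the likelihood ratio of $\mathcal D$ and its second moment are
$$\ell=\mathbb E_0[\mathsf k(\Sigma,O\tau O^\top)\mid\mathcal D],\qquad\Xi=\mathbb E_0\,\ell^2 .$$

We regard $\Xi$ as a function of the $L+1$ pairs
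$$(\Sigma,\mathcal B_0),\ (\mathcal A_1,\mathcal B_1),\ \dots,\ (\mathcal A_{L-1},\mathcal B_{L-1}),\ (\mathcal A_L,\tau). \tag{8}$$
By Jensen's inequality, enlarging a subspace cannot decrease $\Xi$. Applying an orthogonal map to both members of any one pair leaves $\Xi$ unchanged, because the $O_k$ are Haar and the law of $R$ is invariant under conjugation.

**Step 4: reduction to uniformly random subspaces.** The next lemma makes the bound independent of $V_p$.

**Lemma 2.** *Let $p=C_2P$ for a sufficiently large integer constant $C_2$. Let $\Xi_*$ be the mean of $\Xi$ when the subspaces in (8) are replaced by independent uniform subspaces of dimension $p$. Assume (2) and $N\ge N_0$. For each $\sigma$, we have $\Xi\le2\Xi_*$ with probability at least $0.9$ over $X$.*

*Proof.* Let $\|M\|\le1$. For unit vectors $x,y\in\mathbb R^P$, the quantity $x^\top X^\top MXy$ is a quadratic form in the entries of $X$. Its matrix has spectral norm at most $1$ and Frobenius norm at most $\sqrt N$. By (F1) and a union bound over two $1/4$-nets of size at most $9^P$,
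$$\|X^\top MX-(\operatorname{tr}M)I\|\le C\sqrt{NP}$$
with probability at least $1-1/(40L)$.

Apply this to the $2L$ Gram matrices of the relevant blocks of $Q^\top X$, to the $L-1$ cross-Gram matrices of the inner pairs, and to the two end forms given by $2\Sigma-I$ and $2\tau-I$. The trace is $n$ in the first case and zero in the others. With probability at least $0.9$, all subspaces in (8) have dimension $P$, and the following hold with $\delta=C\sqrt{P/n}$:

- The cosines of all principal angles of each inner pair are at most $\delta$.
- The compressions of $2\Sigma-I$ to $\mathcal B_0$ and of $2\tau-I$ to $\mathcal A_L$ have norm at most $\delta$.

Fix such an $X$. We claim that, with probability at least $1/2$, every random pair contains an orthogonal image of the corresponding pair in (8), with the projectors at the two ends unchanged. Monotonicity and invariance of $\Xi$ then prove the lemma.

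Represent the random subspaces as column spaces of Gaussian $n\times p$ matrices. By (F2), each estimate below holds with probability as close to one as desired once $C_2$ and $N$ are large, since $p/n\to0$ under (2). We also use the fact that dimensions and principal angles determine a pair of subspaces up to an orthogonal map.

*Inner pairs.* The first $P$ columns of one Gaussian matrix have spectral norm at most $2\sqrt n$. Their projection onto the other subspace has least singular value at least $\sqrt p/2$. Hence the $P$ largest cosines are at least $\sqrt{p/n}/4\ge\delta$. Let $x_j,y_j$ be the principal vectors, in order of decreasing cosine. The subspaces
$$\operatorname{span}\{x_j\}_{j\le P},\qquad\operatorname{span}\{y_j\cos\vartheta_j+y_{P+j}\sin\vartheta_j\}_{j\le P}$$
realize any prescribed cosines in $[0,\delta]$ for suitable angles $\vartheta_j$.

*End pairs.* Split the Gaussian matrix $G$ into independent $r\times p$ parts $G_+,G_-$, along the range and kernel of the projector. The semicircle law gives mass greater than $1/10$ to $(1,2]$. Thus there is a $P$-dimensional subspace, depending only on $G_+$, whose unit vectors satisfy $\|G_+x\|^2\ge r+\sqrt{rp}$. On this subspace, (F2) also gives $\|G_-x\|^2\le r+\sqrt{rp}/2$ and $\|Gx\|^2\le4n$.

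By the min-max principle, the compressed reflection has $P$ eigenvalues that are at least $\sqrt{rp}/(8n)\ge\delta$. Symmetrically, it has $P$ eigenvalues that are at most $-\delta$. Mixing the corresponding eigenvectors in pairs gives a $P$-dimensional subspace with any prescribed compression spectrum in $[-\delta,\delta]$. That spectrum determines the principal angles with the range of the projector, and the claim follows. ∎

**Step 5: the second moment.**

**Lemma 3.** *If the constant $c$ in (2) is small enough and $N\ge N_0$, then $\Xi_*\le2e^{n/16}$.*

*Proof.* Put $q=2p$. For large $N$ we have $r\ge80q$. Let $d_\lambda=\dim\pi_\lambda$, and let $\psi_\lambda$ be a unit vector fixed by the stabilizer of $\tau$. The Casimir operator acts on $\pi_\lambda$ as $-c_\lambda$, where $c_\lambda=\sum_i\lambda_i(\lambda_i+n-2i)$. By (F3), the heat kernel has the uniformly convergent expansion
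$$\mathsf k(\Sigma,O\tau O^\top)=\sum_{\lambda\text{ even}}d_\lambda e^{-uc_\lambda}\langle\psi'_\lambda,\pi_\lambda(O)\psi_\lambda\rangle,$$
where the unit vectors $\psi'_\lambda$ depend only on $\Sigma$.

Now let the subspaces be the random ones of Lemma 2, and condition on them and on $\mathcal D$. Under $\mathbb P_0$ the $O_k$ remain independent. Each is uniform on a coset of the pointwise stabilizer of $\mathcal S_k=\mathcal A_k+O_k^\top\mathcal B_{k-1}$. The conditional mean of $\pi_\lambda(O_k)$ is therefore $\pi_\lambda(O_k)\Pi_k$, where $\Pi_k$ projects onto the vectors fixed by that stabilizer.

Unconditionally, the $\mathcal S_k$ are independent uniform $q$-dimensional subspaces, independent of all the $O_k$. Schur's lemma gives $\mathbb E\Pi_k=(m_\lambda/d_\lambda)I$. Square the resulting expansion of $\ell$, average over $O_1$ by Schur orthogonality, and then average successively over $\Pi_1,\dots,\Pi_L$. This gives
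$$\Xi_*=\sum_{\lambda\text{ even}}e^{-2uc_\lambda}\,m_\lambda\Big(\frac{m_\lambda}{d_\lambda}\Big)^{L-1}. \tag{9}$$
Only partitions with at most $q$ parts contribute.

*Case $L=1$.* Here $2uc_\lambda\ge2u(n-2q)|\lambda|\ge\eta^2|\lambda|$. By (F4) and (2),
$$\Xi_*\le(1-e^{-2\eta^2})^{-q(q+1)/2}\le\eta^{-q(q+1)}\le e^{n/16}.$$

*Case $L\ge2$.* Drop the exponential factor in (9). Under $\mathrm U(r)\subset\mathrm{SO}(2r)$, a highest weight vector of $\pi_\lambda$ generates the irreducible representation of highest weight $\lambda$. Hence $d_\lambda\ge s_\lambda(1^r)$, and (F4) gives
$$\frac{m_\lambda}{d_\lambda}\le\prod_i\varphi(\lambda_i),\qquad\varphi(l):=\prod_{j=1}^l\frac{q+j}{r+j}\le1 .$$
For $l\le q$ we have $\varphi(l)\le(2q/r)^l$.

Let $\bar\lambda$ be $\lambda$ with its rows longer than $q$ removed. Splitting a tableau into those rows and the remainder shows that
$$s_\lambda(1^q)\le s_{\bar\lambda}(1^q)\prod_{\lambda_i>q}\binom{q+\lambda_i}{q}.$$
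Put $w_l=\binom{q+l}{q}\varphi(l)$ and $x=(2q/r)^{L-1}$. Summing over the number and lengths of the long rows gives
$$\Xi_*\le(1-x^2)^{-q(q+1)/2}\sum_{j\ge0}\Big(\sum_{l>q}w_l\Big)^j .$$
We have $w_q\le(8q/r)^q\le10^{-q}$, and for $l>q$,
$$\frac{w_l}{w_{l-1}}=\frac{(q+l)^2}{l(r+l)}\le\frac{l+3q}{l+3q+2}.$$
Telescoping yields $\sum_{l>q}w_l\le(4q+1)10^{-q}\le1/2$. Thus $\Xi_*\le2\exp(2q^2x^2)$. Finally, $2q^2x^2=O(P^{2L}/N^{2L-2})$, which is at most $n/16$ when $P\le cN^{1-1/(2L)}$. ∎

**Step 6: conclusion.** Take any estimator $\hat g$ based on $(X,Y)$. Round each of its first $n$ entries to the nearer of the two possible values, obtaining $\hat\sigma\in\{0,1\}^n$. Let $\mathcal E$ be the event that $\hat\sigma$ and $\sigma$ differ in at most $n/4$ positions.

Under $\mathbb P_0$, these two vectors are independent. Hoeffding's inequality and $\binom nr\ge2^n/(n+1)$ give $\mathbb P_0(\mathcal E)\le(n+1)e^{-n/8}$. Lemmas 2 and 3 and the Cauchy-Schwarz inequality then imply
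$$\mathbb P(\mathcal E)\le0.1+\big(4e^{n/16}(n+1)e^{-n/8}\big)^{1/2}.$$
Together with (7), this shows that, for large $N$ and with probability at least $1/2$, the instance lies in $\mathcal U$ and $\mathcal E$ fails. In that case more than $n/4$ entries of $\hat g$ have error at least $c\alpha\eta^{t+2}$. Since $n\asymp N$ and $\eta\asymp\varepsilon$, we obtain $\mathcal R\ge c\alpha\varepsilon^{t+2}$. ∎

### Proof of Theorem 2

Consider stage $k\le t$, fix $i$, and condition on the pilot $\hat\lambda$. If $k\ge1$, assume that $\|\hat\lambda-\lambda\|_\infty=O(\varepsilon^{k+1})$. We show that
$$\big(\mathbb E|\lambda_i^+-\lambda_i|^2\big)^{1/2}=O(\varepsilon^{k+2}). \tag{10}$$
Write $u=Ue_i$ and $e_i=u+w$, so that $\|w\|\le\varepsilon$.

**Bias.** For $k=0$, the bias is $w^\top(K-\lambda_iI)w$, of magnitude at most $2\varepsilon^2$.

For $k\ge1$, put $F_l=F_{i,l}$ and $A=K-\hat\lambda_iI=UDU^\top$, where $D=\operatorname{diag}(\lambda)-\hat\lambda_iI$. Define
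$$R_0=I,\qquad R_l=R_{l-1}(I-F_lA)R_{l-1}.$$
Unrolling the recursion gives $R_k=\prod_{j=1}^{2^k-1}(I-F_{1+v(j)}A)$. By independence of the batches, $\mathbb E\lambda_i^+=\hat\lambda_i+e_i^\top AR_ke_i$. Induction also gives
$$AR_l=R_l^\top A=R_{l-1}^\top(A-AF_lA)R_{l-1}. \tag{11}$$
For small $\varepsilon$, the pilot error is at most $\varepsilon^k$. Checking diagonal entries then shows, for $1\le l\le k$,
$$\|F_l\|\le\varepsilon^{-l},\qquad\|F_lD\|\le2,\qquad\|D-DF_lD\|\le2\varepsilon^l. \tag{12}$$

We claim that, for $0\le l\le k$,
$$\|R_l\|=O(1),\qquad\|AR_l\|=O(\varepsilon^l),\qquad\|R_lu-u\|=O(\varepsilon). \tag{13}$$
This is clear for $l=0$. Assume it for $l-1$, and put $B=U^\top R_{l-1}$. Then $AR_{l-1}=DB+E$, where $E=(U-I)DB$ has norm at most $\varepsilon\|AR_{l-1}\|=O(\varepsilon^l)$. By (12), $\|F_lAR_{l-1}\|=O(1)$, which proves the first bound. By (11),
$$AR_l=B^\top(D-DF_lD)B-E^\top F_lDB-B^\top DF_lE-E^\top F_lE .$$
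Each term is $O(\varepsilon^l)$, which proves the second bound.

For the third, note that $Au=\delta u$, where $\delta=\lambda_i-\hat\lambda_i=O(\varepsilon^{k+1})$. Hence $F_lAR_{l-1}u=\delta F_lR_{l-1}^\top u=O(\varepsilon)$. It follows that $R_lu=R_{l-1}^2u+O(\varepsilon)=u+O(\varepsilon)$, completing the induction.

Since $AR_k$ is symmetric, (13) gives
$$e_i^\top AR_ke_i=\delta\,u^\top R_ku+2\delta\,u^\top R_kw+w^\top AR_kw=\delta+O(\varepsilon^{k+2}).$$
The bias is therefore $O(\varepsilon^{k+2})$.

**Fluctuation.** Let $m=2^k$ and $Z_j=\hat K_j-K$. A column $x$ of $X$ satisfies $\mathbb E(a^\top x)^4\le3\|a\|^4/\theta$, and $\|H\|\le2$. For unit vectors $a,b$, it follows that
$$\mathbb E(a^\top Z_jb)^2\le\frac{2}{\theta\alpha^2p_k}\le\nu:=\varepsilon^4N^{-1+1/m},\qquad\mathbb E\|Z_jb\|^2\le N\nu. \tag{14}$$

Expand (4) in the independent matrices $Z_j$. Because
$$\sum_{j=1}^{m-1}(1+v(j))=2m-k-2,$$
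the norms of the deterministic factors in each term have product $O(\varepsilon^{-(2m-k-2)})$. Consider a term containing $l\ge1$ random factors. Apply the first bound in (14) to the leftmost one, and the second bound successively to the others. The second moment of this term is at most
$$O(\varepsilon^{-2(2m-k-2)})\,\nu^lN^{l-1}.$$
Since $N\ge\varepsilon^{-4m}$, we have $\nu^lN^{l-1}=\varepsilon^{4l}N^{-(m-l)/m}\le\varepsilon^{4m}$. Each of the $2^m-1$ random terms thus has root mean square $O(\varepsilon^{k+2})$. This proves (10).

**Combining the stages.** At a stage $k<t$, (10) and Markov's inequality show that each repetition has error $O(\varepsilon^{k+2})$ in a given coordinate with probability at least $3/4$. By Hoeffding's inequality, the median fails to have this accuracy with probability at most $N^{-2}$. Clipping cannot increase the error. By induction and a union bound, every stage receives a pilot of the required accuracy, except with probability at most $t/N\le t\varepsilon^{t+2}$.

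Apply (10) at stage $t$, and bound each coordinate error by $2$ on the exceptional event. We obtain
$$\mathbb E\|\hat\lambda-\lambda\|/\sqrt N=O(\varepsilon^{t+2}).$$
The map in the last line of Algorithm 1 sends $\lambda_i$ to $\tilde g_i$ and is $11\alpha$-Lipschitz, so the claimed error bound follows. The number of signals used is
$$2^tp_t+\lceil16\log N\rceil\sum_{k<t}2^kp_k=O\big(\alpha^{-2}\varepsilon^{-4}N^{1-2^{-t}}\big),$$
as required. ∎
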